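\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\bt}{\bm\theta}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\softmax}{\mathrm{softmax}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tying and Lumping: A Classification of the Local Minima\\ that Transformers Cannot Outgrow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-layer transformer with tied embeddings, trained on a binary Markov chain, can have a bad local minimum at which it predicts the unigram. It has been open which other bad minima exist, and what happens with more states, longer memory or more layers. We classify the local minima that overparameterization cannot remove, namely those that remain local minima when the model is enlarged with zero weights. The classification is exact for every source, vocabulary and depth. With weight tying, these minima compute precisely the class-based language models of vocabulary partitions that are lumpable, in a two-sided sense, and negatively autocorrelated within classes. Without weight tying, or after flipping the sign of half of the tied coordinates, they are all global. The same list describes all minima of bounded norm and fixed radius as the width grows. For almost every Markov chain of any order, the unigram is the only bad predictor that can appear on the list. For the symmetric $S$-state chain, the switching threshold is $1-1/S$, and above it every partition that merges some tokens gives a bad minimum. We also exhibit chains on which gradient flow from small random initialization converges to one of the new minima, at every depth.
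\end{abstract}

\section{Introduction}

Markov sources make it possible to ask exact questions about what a transformer learns. Makkuva et al.~\cite{M25} used them to identify a failure caused by \emph{weight tying}, the use of one matrix as both input embedding and output layer. On a binary chain with switching probabilities $p+q>1$, a tied single-layer transformer has a local minimum that ignores its input and predicts the unigram. Untying the weights turns this point into a saddle. A follow-up~\cite{M24} found all critical points of reduced versions of the binary model with two or three parameters.

The goal set in \cite{M25} was to characterize the loss landscape. For the full model, those results describe one bad minimum. They do not say whether there are others, or whether untying removes them. The switching threshold for more than two states, and the roles of depth and Markov order, were also left open. We therefore ask: \emph{which predictors can trap a transformer however large it is made?}

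We answer this for the architecture of \cite{M25}, with any number of layers and heads and with all parameters trained. We make no assumption on the source. Our contributions are:
\begin{itemize}
\item A necessary and sufficient description of the predictors at local minima that survive enlargement of the model (Thm.~\ref{thm:main}), and its counterpart for wide models (Thm.~\ref{thm:wide}).
\item A proof that weight tying is the only cause of bad minima of this kind, and that a change of signs removes them without adding parameters (Thm.~\ref{thm:untied}).
\item Explicit answers for multi-state and higher-order chains (Cors.~\ref{cor:markov}--\ref{cor:generic}), and a proof that training can converge to the new minima (Thm.~\ref{thm:flow}).
\end{itemize}
The picture that emerges is the following:
\begin{itemize}
\item A large tied transformer gets trapped by \emph{merging tokens}. It gives one embedding to each class of a partition, and then predicts optimally from the whole history of classes. The unigram is the case of a single class.
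\item A predictor that only truncates the history, such as the bigram on a higher-order chain, is never such a trap.
\item The list of traps is the same at every depth.
\end{itemize}

\noindent{\bf Notation.} We write $[k]=\{1,\dots,k\}$ and $x_1^n=(x_1,\dots,x_n)$. The norm $\|\cdot\|$ is Euclidean for vectors and parameter lists, and Frobenius for weight matrices. A vector $u\in\R^S$ is also viewed as a function on $[S]$. Functions on $[S]$ act on sequences entry by entry.

\section{Background}

\subsection{Transformers}
The vocabulary is $[S]$. The embedding matrix $\bm E\in\R^{S\times d}$ has rows $\bm e_1,\dots,\bm e_S$, and $\bm p_1,\dots,\bm p_N\in\R^d$ are trainable positional encodings. On input $x_1^n$, the model applies
\begin{align}
\bm h_i&=\bm e_{x_i}+\bm p_i,\tag{Embedding}\\
\bm h_i&\leftarrow \bm h_i+\sum_{\text{heads}}\bm W_O\sum_{k\le i}\mathrm{att}_{i,k}\,\bm W_V\bm h_k,\tag{Attention}\\
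\bm h_i&\leftarrow \bm h_i+\sum_{\text{neurons}}\bm w_2\,\relu(\ip{\bm w_1}{\bm h_i}),\tag{FF}\\
f_{\bt}(x_1^n)&=\bm U\bm z_n+\bm b,\qquad Q_{\bt}(\cdot\mid x_1^n)=\softmax f_{\bt}(x_1^n).\tag{Prediction}
\end{align}
Here $\mathrm{att}_{i,\cdot}$ is the softmax of $(\ip{\bm W_Q\bm h_i}{\bm W_K\bm h_k})_{k\le i}$, with any constant scaling absorbed in $\bm W_Q$. A \emph{layer} is an attention sublayer followed by an FF sublayer, and $\bm z_n$ is the value of $\bm h_n$ after the last layer. Each head and each neuron has its own weights, and we call both \emph{units}. The $d$ coordinates of $\bm h_i$ are \emph{channels}. The list of all parameters is $\bt$. As in \cite{M25}, there is no layer norm.

The model is \emph{tied} if $\bm U=\bm E$, and \emph{untied} if $\bm U$ is a free parameter. For $S=2$, taking the difference of the two logits recovers the sigmoid output of \cite{M25}.

\subsection{Sources and loss}
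A \emph{source} is any probability law of $x_1^{N+1}\in[S]^{N+1}$. Draw $n$ uniformly from $[N]$, independently of the sequence, and put $X=x_1^n$ and $Y=x_{n+1}$. Expectations include the average over $n$, and $X$ determines its own length. A \emph{context} is a value of $X$ with positive probability. A \emph{predictor} assigns a law on $[S]$ to each context. The loss is
\[
L(\bt)=-\Ex\log Q_{\bt}(Y\mid X)\ \ge\ L_\star:=H(Y\mid X).
\]
A local minimum is \emph{bad} if its loss exceeds $L_\star$.

\section{Framework: Local minima via partitions}

{\bf Model.} A fixed network can have bad minima simply because it is too small or its ReLUs are badly placed \cite{YSJ}. We isolate the minima that extra capacity does not cure.

\begin{definition}
A \emph{padding} of $\bt$ adds channels, heads, head dimensions, neurons or layers, with all new parameters equal to zero. It does not change the predictor. A local minimum is \emph{persistent} if each of its paddings is a local minimum of the enlarged model. The \emph{basic padding} adds four channels, together with one head and one neuron in the last layer.
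\end{definition}

\noindent{\bf Data.} For a partition $\cC$ of $[S]$, let $c(j)$ be the class of token $j$. Let $K_\cC\subseteq\R^S$ be the space of functions that are constant on each class.

\begin{definition}
A partition $\cC$ is \emph{trapping} for a source if the following hold.
\begin{enumerate}[label=(T\arabic*),nosep]
\item $\Pb(c(Y)=C\mid X)=\Pb(c(Y)=C\mid c(X))>0$ for every class $C$ and every context.
\item There are constants $\nu_j>0$ with $\Pb(Y=j\mid c(X),\,c(Y)=c(j))=\nu_j$ for every $j$ and every context.
\item $\Ex[u(x_n)u(x_{n+1})]<0$ for every $u\ne0$ that is \emph{centered}, meaning that $\sum_{j\in C}\nu_ju_j=0$ for all classes $C$.
\end{enumerate}
Its \emph{class model} is the predictor
\[
Q_\cC(j\mid X)=\nu_j\,\Pb\big(c(Y)=c(j)\mid c(X)\big).
\]
\end{definition}
Condition (T1) says that past classes suffice to predict the next class. Condition (T2) says that they carry no information about which member of that class appears. Condition (T3) says that tokens tend to switch within classes. For the binary chain and the one-class partition, (T3) reads $p+q>1$.

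\medskip
\noindent{\bf Objective.} We want to determine, from the source alone, all predictors computed at persistent local minima.

\section{Transformers of any depth: Local optima}

\subsection{Weight tying: class models}

\begin{theorem}[Classification]\label{thm:main}
For every source and every predictor $Q$, the following are equivalent.
\begin{enumerate}[label={\upshape(\roman*)},nosep]
\item $Q=Q_{\bt}$ for a tied transformer, of any size and depth, whose basic padding is a local minimum.
\item $Q=Q_\cC$ for a trapping partition $\cC$.
\item $Q=Q_{\bt}$ for a persistent local minimum $\bt$ of a tied single-layer, single-head transformer.
\end{enumerate}
In {\upshape(i)}, tokens in the same class of $\cC$ have identical embeddings. In {\upshape(iii)}, one can choose $\bt$ and constants $\delta,\mu>0$ such that every $\bt'$ within distance $\delta$ of any padding of $\bt$ satisfies
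\begin{equation}\label{eq:growth}
L(\bt')\ \ge\ L(\bt)+\Ex\,\KL\big(Q_\cC(\cdot\mid X)\,\|\,Q_{\bt'}(\cdot\mid X)\big)+\tfrac\mu2\|\bm\Delta\|^2 .
\end{equation}
Here $\bm\Delta$ is the embedding matrix of $\bt'$ with the class average subtracted from each row. Distinct trapping partitions give distinct predictors, and all are bad except the partition into singletons.
\end{theorem}

\begin{remark}\label{rem:gap}
The excess loss of $Q_\cC$ is $I(Y;X\mid c(X))$, the predictive information lost by merging. The theorem also gives two certificates of optimality. A persistent minimum is global if its token embeddings are pairwise distinct. It is also global if it reproduces the bigram statistics, that is, if $\Ex[Q(\cdot\mid X)\mid x_n]=\Pb(Y=\cdot\mid x_n)$ (see App.~\ref{app:nec}).
\end{remark}

\begin{proof}[Proof sketch]
Let $r(X)$ be the prediction error. Writing a function $su$ of the token into an idle channel changes the loss by about $s^2A(u)$, where $A(u)=\Ex[u(x_n)\ip{r(X)}{u}]$. This term exists only because of tying. At a local minimum $A\ge0$, so the functions in its null space $K$ are free to second order. One idle head and one idle neuron can connect an input channel to an output channel through a spanning family of functions of the history. If either end lies in $K$, this lowers the loss unless the corresponding error vanishes. It follows that $K$ contains every function of its elements, so $K=K_\cC$ for a partition. The vanishing errors give (T1) and (T2), and positivity of $A$ off $K$ gives (T3). For the converse, we realize $Q_\cC$ with layers whose updates are nearly locally constant. Splitting a class then costs more through the skip connection than the layers can recover. The full proof is in Apps.~\ref{app:nec} and~\ref{app:suf}.
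\end{proof}

Exact zeros in the weights are not essential. Say that a transformer has \emph{width at least $m$} if it has at least $m$ channels, and at least $m$ heads and $m$ neurons in its last layer.

\begin{theorem}[Wide models]\label{thm:wide}
For every source and all $\rho,\delta,\varepsilon>0$ there is an $m$ with the following property. Let $\bt$ be a tied transformer of any depth and of width at least $m$. Suppose that $\|\bt\|\le\rho$ and that $L(\bt')\ge L(\bt)-1/m$ whenever $\|\bt'-\bt\|\le\delta$. Then there is a trapping partition $\cC$ with $\|Q_{\bt}(\cdot\mid X)-Q_\cC(\cdot\mid X)\|<\varepsilon$ for all contexts.
\end{theorem}

Conversely, \eqref{eq:growth} shows that the class model of every trapping partition occurs at all large widths, with $\rho$ and $\delta$ fixed. These class models are therefore \emph{exactly} the large-width limits of local minima whose norm stays bounded and whose radius does not shrink to zero. The slack $1/m$ also covers minima of $L+\lambda\|\bt\|^2$ with the same norm and radius, provided $\lambda\le 1/(m(\rho+\delta)^2)$.

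\subsection{Without weight tying: global minima}
Call a model \emph{sign-flipped} if $\bm U=\bm E\bm D$ for a fixed diagonal matrix $\bm D$ with half of its entries $+1$ and half $-1$. It has the same number of parameters as the tied model. Its basic padding adds two channels of each sign.

\begin{theorem}[No bad minima]\label{thm:untied}
For every source and depth, an untied or sign-flipped transformer whose basic padding is a local minimum has loss $L_\star$. For these two models, Thm.~\ref{thm:wide} holds with $Q_\cC$ replaced by the true conditional law.
\end{theorem}

\begin{proof}[Proof sketch]
Without tying, the cost $A$ never appears. With flipped signs, both $A$ and $-A$ must be nonnegative. In either case every function of the token is free. See App.~\ref{app:nec}.
\end{proof}

\subsection{Multi-state Markov chains}
Consider a stationary first-order chain with positive kernel $\bm P$ and stationary law $\pi$. Its time reversal is $P^*_{ij}=\pi_jP_{ji}/\pi_i$.

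\begin{corollary}[Spectral criterion]\label{cor:markov}
A partition $\cC$ is trapping if and only if $K_\cC$ is invariant under $\bm P$ and $\bm P^*$ and contains every eigenvector of $(\bm P+\bm P^*)/2$ with nonnegative eigenvalue. There is a unique coarsest trapping partition, and bad persistent minima exist if and only if it merges two states.
\end{corollary}

Invariance under $\bm P$ and $\bm P^*$ means that the chain and its reversal are both lumpable \cite{KS,Bu}. The next result gives the threshold asked for in \cite[Sec.~4.3]{M25}.

\begin{corollary}[Switching threshold]\label{cor:sym}
Let $P_{ii}=1-p$ and $P_{ij}=p/(S-1)$ for $i\ne j$, with $0<p<1$. If $p\le1-1/S$, the tied model has no bad persistent minimum. If $p>1-1/S$, every partition is trapping. The bad persistent minima then compute exactly $B_S-1$ predictors, where $B_S$ is the Bell number. All of them occur in a single-layer model with $S$ channels and $2S$ neurons.
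\end{corollary}

For $S=5$ the threshold is $0.8$. This agrees with the experiments of \cite{M25}, in which the tied model succeeds at $p=0.6$ and fails at $p=0.9$. At $p=0.9$ the unigram is one of $51$ bad predictors.

\subsection{Do depth and Markov order matter?}

\begin{corollary}[Typical sources]\label{cor:generic}
Fix any order $k\ge1$. For Lebesgue-almost every stationary $k$-th order chain on $[S]$, a bad persistent minimum of the tied model can only compute the unigram. Such a minimum exists if and only if $\mathrm{Cov}(u(x_1),u(x_2))<0$ for every nonconstant $u$. The same holds for every stationary binary source of full support.
\end{corollary}

Thus the example of \cite{M25} is generically the only one, and its existence depends only on the bigram statistics, whatever the order. The binary minima with $p+q<1$ found in \cite{M24} do not give persistent minima. Sources close to a lumpable one still inherit plateaus: changing the source by $\varepsilon$ in total variation changes the loss on the ball of \eqref{eq:growth} by $O(\varepsilon)$.

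Since padding may add layers, Thm.~\ref{thm:main} gives the same list at every depth. The benefit of depth observed in \cite{M25} therefore does not come from the disappearance of these minima.

\subsection{Does training reach the new minima?}
By \emph{gradient flow} we mean any absolutely continuous solution of $\dot\bt\in-\partial L(\bt)$, where $\partial$ is the Clarke subdifferential.

\begin{theorem}[Convergence to class models]\label{thm:flow}
Consider tied transformers.
\begin{enumerate}[label={\upshape(\roman*)},nosep]
\item Every gradient flow started close enough to a minimum satisfying \eqref{eq:growth} converges to a point that computes $Q_\cC$ and has embeddings constant on classes.
\item Let the source be a stationary chain with a positive doubly stochastic kernel $\bm P$. Suppose that $\bm Pu=\bm P^\top u=\kappa u$ for some $u\in\{\pm1\}^S$ and $\kappa\in(0,1)$, and that $\bm P+\bm P^\top$ is negative definite on $\{\bm 1,u\}^\perp$. Fix any width and depth. For almost every $\bm\xi$ and all sufficiently small $\varepsilon>0$, every gradient flow from $\varepsilon\bm\xi$ converges to a point that computes the class model of the two level sets of $u$.
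\end{enumerate}
\end{theorem}

For example, gradient flow from small Gaussian initialization learns the right-hand kernel below when trained on the left-hand one:
\[
\frac1{10}\begin{bmatrix}1&5&2&2\\5&1&2&2\\2&2&1&5\\2&2&5&1\end{bmatrix}
\quad\longrightarrow\quad
\frac1{10}\begin{bmatrix}3&3&2&2\\3&3&2&2\\2&2&3&3\\2&2&3&3\end{bmatrix}.
\]
The limit is neither the unigram nor the bigram.

\section{Related work}
The closest works are \cite{M25,M24}. From them we take the model and the observation that tying creates a quadratic term whose sign depends on the data. Varre et al.~\cite{VYF} show that lower-order in-context estimators are near-stationary points of a simplified transformer. Choi et al.~\cite{CWH} analyze tied and untied bigram factorizations without attention or FF layers. Their tied result assumes that the true logits form a Gram matrix. Representation results for higher-order chains appear in \cite{Raj,Ekb}, and we borrow from that line the use of geometric attention weights to encode a history.

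Testing a local minimum by adding a zero component goes back to low-rank semidefinite programming \cite{BM}. Haeffele and Vidal~\cite{HV} use it to prove global optimality for sums of parallel homogeneous networks. Liang et al.~\cite{LSLS} remove bad minima by adding a special neuron. Thm.~\ref{thm:untied} is in this spirit. For tied transformers the test does not certify optimality, and Thm.~\ref{thm:main} determines exactly how it fails.

Weight tying was popularized by \cite{PW}, and its effect on embeddings is studied in \cite{BC,Lop}. The direct path from embedding to output is emphasized in \cite{Elh}. Earlier modifications of this path include a learned linear map \cite{PW,GAB} and a parameter-free shuffle of coordinates, proposed to reduce the loss at initialization \cite{Su}. Our sign flip is a close relative of the latter. Class-based language models are due to Brown et al.~\cite{Brown}.

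\section{Conclusion and open questions}
The local minima that a tied transformer cannot outgrow are the class models of trapping partitions, for every source and depth. Several questions remain. We do not classify all local minima of a fixed finite network, and the width in Thm.~\ref{thm:wide} is not explicit. Our descent directions can be of high order, so they give no bound on escape times. The proofs use ReLU activations, learned positions and the absence of layer norm. Finally, it would be interesting to know for which chains small initialization selects the coarsest trapping partition, as it does in Thm.~\ref{thm:flow}.

\appendix

\noindent{\bf Organization.} App.~\ref{app:pre} collects three lemmas. App.~\ref{app:nec} proves necessity in Thm.~\ref{thm:main}, together with Thms.~\ref{thm:wide} and~\ref{thm:untied}. App.~\ref{app:suf} proves sufficiency. App.~\ref{app:cor} proves the corollaries, and App.~\ref{app:flow} proves Thm.~\ref{thm:flow}.

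\section{Preliminary lemmas}\label{app:pre}
A \emph{logit table} $f$ assigns a vector in $\R^S$ to each context. Let $Q=\softmax f$ be its predictor and $\cL(f)$ its loss. Define
\[
r(X)=Q(\cdot\mid X)-\Pb(Y=\cdot\mid X),\qquad A(u)=\Ex\big[u(x_n)\ip{r(X)}{u}\big].
\]
Then $A$ is a quadratic form on $\R^S$, and $\|r(X)\|\le\sqrt2$.

\begin{lemma}[Loss in the logits]\label{lem:loss}
For any tables $f$ and $g$,
\[
\cL(f+g)-\cL(f)=\Ex\ip rg+\Ex\,\KL\big(\softmax f\,\|\,\softmax(f+g)\big).
\]
The last term is at most $\frac12\Ex\|g\|^2$.
\end{lemma}
\begin{proof}
Let $\mathrm{lse}(f)=\log\sum_je^{f_j}$. Then $\cL(f)=\Ex[\mathrm{lse}(f(X))-f_Y(X)]$, and the divergence equals $\mathrm{lse}(f+g)-\mathrm{lse}(f)-\ip{\softmax f}{g}$. This gives the identity. The bound holds because the Hessian of $\mathrm{lse}$ is at most the identity.
\end{proof}

\begin{lemma}[Error of a class model]\label{lem:res}
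Suppose that $\cC$ satisfies {\upshape(T1)} and {\upshape(T2)}, and let $Q=Q_\cC$. Then
\begin{equation}\label{eq:orth}
r(X)\perp K_\cC\ \text{ for every context},\qquad \Ex[r(X)\mid c(X)]=0 .
\end{equation}
The form $A$ vanishes on $K_\cC$, and {\upshape(T3)} holds if and only if $A>0$ outside $K_\cC$.
\end{lemma}
\begin{proof}
By (T1), $Q_\cC$ gives each class its true conditional probability. By (T2), $Q_\cC(\cdot\mid X)=\Pb(Y=\cdot\mid c(X))$. These are the two parts of \eqref{eq:orth}. They imply that $A(u+v)=A(u)$ for all $u\in\R^S$ and $v\in K_\cC$. Every vector is uniquely the sum of a centered vector and an element of $K_\cC$. For centered $u$ we have $\ip{Q_\cC(\cdot\mid X)}{u}=0$, so $A(u)=-\Ex[u(x_n)u(x_{n+1})]$.
\end{proof}

For a hidden state $\bm H=(\bm h_1,\dots,\bm h_n)$, put $|\bm H|=\max_i\|\bm h_i\|$. Derivatives in $\bm H$ are measured in the induced operator norm. Let $\Gamma_\omega(\bm H)$ be the output of a unit with weights $\omega$. Let $\bm W$ be the list of the weights of all units, and let $\Phi=\bm z_n-\bm e_{x_n}-\bm p_n$ be their total contribution.

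\begin{lemma}[Dimension-free bounds]\label{lem:lip}
Suppose that all weights and states have norm at most $B$. With constants depending only on $B$ and $N$:
\begin{enumerate}[label={\upshape(\alph*)},nosep]
\item $|\Gamma_\omega(\bm H)|\le\|\omega\|^2|\bm H|$ and $|\Gamma_\omega(\bm H)-\Gamma_\omega(\bm H')|\lesssim\|\omega\|^2|\bm H-\bm H'|$;
\item $|\Gamma_\omega(\bm H)-\Gamma_{\omega'}(\bm H)|\lesssim(\|\omega\|+\|\omega'\|)\|\omega-\omega'\|$;
\item the derivative of a head in $\bm H$ is Lipschitz in $(\omega,\bm H)$. The same holds for a neuron as long as its pre-activations keep fixed nonzero signs.
\end{enumerate}
On the ball $\|\bt\|\le\rho$, with constants depending only on $\rho$ and $N$:
\begin{enumerate}[label={\upshape(\alph*)},nosep,start=4]
\item all hidden states and logits are bounded and Lipschitz in $\bt$;
\item $\|\Phi\|\lesssim\|\bm W\|^2$ and $\|\Phi-\Phi'\|\lesssim(\|\bm W\|+\|\bm W'\|)\|\bt-\bt'\|$.
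\end{enumerate}
\end{lemma}
\begin{proof}
A head applies $\bm W_O\bm W_V$ to a convex combination of the $\bm h_k$. The coefficients are the softmax of at most $N$ scores. Each score is a multilinear form of norm at most one, and the softmax has bounded first and second derivatives. The product rule gives (a)--(c) for heads. For neurons, ReLU is $1$-Lipschitz, and the derivative at a position is either $0$ or $\bm w_2\bm w_1^\top$.

Since $\sum\|\omega\|^2=\|\bm W\|^2\le\rho^2$ and $1+x\le e^x$, part (a) bounds all states by $2\rho e^{\rho^2}$. Now compare two parameter lists. By (a) and (b), a sublayer multiplies the difference of states by at most $1+O(\sum\|\omega\|^2)$ and adds $O(\sum(\|\omega\|+\|\omega'\|)\|\omega-\omega'\|)$, with sums over its units. The product of the factors is bounded. By Cauchy--Schwarz, the added terms total $O((\|\bm W\|+\|\bm W'\|)\|\bm W-\bm W'\|)$. This proves (d). Summing (a) and (b) over all units then gives (e).
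\end{proof}

\section{Necessity, and proofs of Thms.~\ref{thm:wide} and~\ref{thm:untied}}\label{app:nec}

\subsection{A probe in the idle parameters}
For $u\in[-1,1]^S$, $\tau\in[-2,2]^N$ and $t>0$, define
\[
\chi(x_1^n)=\frac{\sum_{i\le n}e^{t^4ni}\,u(x_i)}{\sum_{i\le n}e^{t^4ni}},\qquad
\phi(x_1^n)=\relu\big(\chi(x_1^n)-\tau_n\big).
\]

\begin{lemma}[Probe]\label{lem:probe}
\
\begin{enumerate}[label={\upshape(\alph*)},nosep]
\item Fix $u$. For all but finitely many $t$, the functions $\phi$ obtained by varying $\tau$ span all functions of the sequence $u(X)$.
\item Let $\bt$ be the basic padding of a tied model with $\|\bm E\|\le\rho$, and put $\bm G=\bm E\bm E^\top$. For each $\delta>0$ there is $t_0=t_0(S,N,\rho,\delta)>0$ with the following property. For all $u,v,\beta\in[-1,1]^S$, $\tau\in[-2,2]^N$, $t\in(0,t_0]$, $s\in[0,t_0]$ and $|s'|\le t_0$, some $\bt'$ within $\delta$ of $\bt$ has logits $f_{\bt}+g$, where
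\begin{equation}\label{eq:probe}
g(X)=s^2u(x_n)\,u+s'^2v(x_n)\,v+st^4\phi(X)\,(\bm G\beta+s'v).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take two contexts of length $n$ with different sequences $u(X)$. The difference of the numerators of $\chi$ is a nonzero polynomial in $e^{t^4n}$. So, outside finitely many $t$, the pair $(n,\chi(X))$ determines $u(X)$. Fix $n$ and set $\tau_k=2$ for $k\ne n$, so that $\phi$ vanishes at all other lengths. Let $\chi_1<\dots<\chi_l$ be the values of $\chi$ at length $n$. The choices $\tau_n=-2,\chi_1,\dots,\chi_{l-1}$ give a triangular matrix of values of $\phi$ with positive diagonal.

(b) Number the new channels $1,\dots,4$ and set the new parameters as follows.
\begin{itemize}[nosep]
\item Token $j$ gets the new coordinates $(su_j,\,s'v_j,\,0,\,0)$.
\item Position $i$ gets the new coordinates $(0,\,0,\,ti,\,-st^2\tau_i)$.
\item The query and key of the new head read channel 3, its value reads channel 1, and its output writes to channel 4. All four weights equal $t$.
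\item The new neuron reads channel 4 with weight $t$. Its output vector is $t\bm E^\top\beta$ on the old channels and $(0,t,0,0)$ on the new ones.
\end{itemize}
The perturbation has norm $O(t_0)$, with a constant depending only on $S,N,\rho$. Old units neither read nor write the new channels, and the new neuron is in the last sublayer. Hence all old units produce the same outputs as before. The new head has scores $t^4ni$, so it leaves $st^2(\chi-\tau_n)$ in channel 4 at position $n$. The activation of the new neuron is $st^3\phi$. The old channels of $\bm z_n$ therefore change by $st^4\phi\,\bm E^\top\beta$. Channels 1 and 2 hold $su(x_n)$ and $s'v(x_n)+st^4\phi$. The embedding matrix vanishes on channels 3 and 4, so multiplying by it gives \eqref{eq:probe}.
\end{proof}

\subsection{From the probe to a partition}
Say that a table $f$ has \emph{class form} for $\cC$ if it depends only on $c(X)$ and there is a vector $\bm b$ with $f(X)-\bm b\in K_\cC$ for all contexts.

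\begin{lemma}[Rigidity]\label{lem:rigid}
Let $f$ be a table and $\bm G\in\R^{S\times S}$. Suppose that, for some $t_0>0$, we have $\cL(f+g)\ge\cL(f)$ for all $g$ as in Lemma~\ref{lem:probe}(b). Then there is a partition $\cC$ such that:
\begin{enumerate}[label={\upshape(\alph*)},nosep]
\item the range of $\bm G$ lies in $K_\cC$;
\item if $f$ has class form for $\cC$, then $\cC$ is trapping and $\softmax f=Q_\cC$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:loss}, $\Ex\ip rg+\frac12\Ex\|g\|^2\ge0$ for all these $g$.

\emph{Step 1: $A$ is nonnegative.} Take $s=0$, divide by $s'^2$ and let $s'\to0$. This gives $A\ge0$. Hence $K=\{u:A(u)=0\}$ is a linear subspace.

\emph{Step 2: null vectors force errors to vanish.} Take $\beta=0$ and $s'=\alpha s$ for a fixed $\alpha\in\R$. Divide by $s^2$ and let $s\to0$:
\[
A(u)+\alpha^2A(v)+\alpha t^4\,\Ex[\phi\,\ip rv]\ge0\qquad\text{for all }\alpha\in\R .
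\]
If $A(u)=0$, small $\alpha$ of both signs shows that $\Ex[\phi\ip rv]=0$. If $A(v)=0$, large $\alpha$ of both signs shows the same. By Lemma~\ref{lem:probe}(a), after scaling $u$ and $v$ into the cube,
\begin{equation}\label{eq:key}
u\in K\ \text{ or }\ v\in K\quad\Longrightarrow\quad \Ex\big[\ip{r(X)}{v}\mid u(X)\big]=0 .
\end{equation}

\emph{Step 3: $K$ comes from a partition.} Put $i$ and $j$ in the same class of $\cC$ if $u_i=u_j$ for all $u\in K$. Then $K\subseteq K_\cC$. A generic $u\in K$ takes distinct values on distinct classes. Using this $u$ and arbitrary $v$ in \eqref{eq:key} gives $\Ex[r\mid c(X)]=0$. For $v\in K_\cC$, the value $v(x_n)$ is a function of $c(X)$, so $A(v)=0$. Thus $K=K_\cC$. Using an injective $u$ and $v\in K$ in \eqref{eq:key} gives $r(X)\perp K_\cC$ for every context. So \eqref{eq:orth} holds.

\emph{Step 4: proof of (a).} Take $s'=0$, divide by $s$ and let $s\to0$. Using both $\beta$ and $-\beta$, we get $\Ex[\phi\ip r{\bm G\beta}]=0$. With $u$ injective, Lemma~\ref{lem:probe}(a) gives $\ip{r(X)}{\bm G\beta}=0$ for every context. Hence $A(\bm G\beta)=0$, that is, $\bm G\beta\in K_\cC$.

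\emph{Step 5: proof of (b).} Class form gives $Q(j\mid X)=\nu_j\,Q(c(j)\mid X)$, where $\nu_j=e^{b_j}/\sum_{k\in c(j)}e^{b_k}$. Since $Q$ depends only on $c(X)$, the second part of \eqref{eq:orth} gives $Q(j\mid X)=\Pb(Y=j\mid c(X))$. This proves (T2) and $Q=Q_\cC$. The first part of \eqref{eq:orth} gives $\Pb(c(Y)=C\mid X)=Q(C\mid X)>0$, which proves (T1). Finally, $A>0$ outside $K_\cC$, so Lemma~\ref{lem:res} gives (T3).
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}, (i)$\Rightarrow$(ii)}
By Lemma~\ref{lem:probe}(b), Lemma~\ref{lem:rigid} applies to $f_{\bt}$ and $\bm G=\bm E\bm E^\top$. The ranges of $\bm E$ and $\bm G$ agree, so every column of $\bm E$ lies in $K_\cC$. Tokens in a class therefore have equal embeddings, and $\bm z_n$ depends only on $c(X)$. So $f_{\bt}=\bm E\bm z_n+\bm b$ has class form, and Lemma~\ref{lem:rigid}(b) gives (ii).

For a trapping partition, Lemma~\ref{lem:res} shows that $K_\cC$ is the zero set of $A$. The predictor thus determines the partition. If $\Ex[r\mid x_n]=0$, and in particular if the predictor is optimal, then $A=0$ and $\cC$ consists of singletons. Conversely, for singletons \eqref{eq:orth} gives $r=0$. This proves the last sentence of the theorem and the certificates in Remark~\ref{rem:gap}. \qed

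\subsection{Proof of Thm.~\ref{thm:wide}}
Suppose that for every $m$ there is a counterexample $\bt_m$. Each parameter other than $\bm b$ belongs to exactly one channel, the one that it reads or writes. Set to zero all parameters of the four channels of smallest norm. Do the same for the head and the neuron of smallest norm in the last layer. The result $\tilde\bt_m$ is a basic padding, and $\|\tilde\bt_m-\bt_m\|\le\rho\sqrt{6/m}$. By Lemma~\ref{lem:lip}(d), the two logit tables differ by $o(1)$.

Pass to a subsequence along which the logits, the Gram matrices $\bm E_m\bm E_m^\top$ and the biases of $\tilde\bt_m$ converge, to $f$, $\bm G$ and $\bm b$. Apply Lemma~\ref{lem:probe}(b) with radius $\delta/2$. The constant $t_0$ does not depend on $m$, and for large $m$ the probes lie within $\delta$ of $\bt_m$. In the limit, $\cL(f+g)\ge\cL(f)$ for every $g$ in \eqref{eq:probe}.

Let $\cC$ be given by Lemma~\ref{lem:rigid}. If $i$ and $j$ share a class, the difference $v$ of their indicator vectors is orthogonal to $K_\cC$. The squared distance between their embeddings therefore tends to $v^\top\bm Gv=0$. By Lemma~\ref{lem:lip}(d), replacing each embedding by its class average changes the logits by $o(1)$. The new logits have class form, with biases tending to $\bm b$, so $f$ has class form. Hence $\cC$ is trapping and $Q_{\bt_m}\to Q_\cC$, a contradiction. \qed

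\subsection{Proof of Thm.~\ref{thm:untied}}
Use the probe with $\beta=0$. In the untied model, put $su$ only in the input matrix and $s'v$ only in the output matrix. Then $g=ss't^4\phi\,v$.

In the sign-flipped model, let channel 1 have sign $+1$ and channel 2 have sign $-1$. Then
\[
g=s^2u(x_n)\,u-s'^2v(x_n)\,v-ss't^4\phi\,v .
\]
As in Step 1 above, $s'=0$ gives $A\ge0$ and $s=0$ gives $A\le0$. So $A=0$.

In both models, taking $s'=\pm s\to0$ gives $\Ex[\phi\ip rv]=0$ for all $u$ and $v$. With $u$ injective, Lemma~\ref{lem:probe}(a) gives $r=0$.

For wide models, zero out parameters as in the previous proof, choosing two channels of each sign in the sign-flipped case. The same inequalities then hold for the limiting table, whose error is therefore zero. \qed

\section{Sufficiency in Thm.~\ref{thm:main}}\label{app:suf}
The implication (iii)$\Rightarrow$(i) is immediate. We prove (ii)$\Rightarrow$(iii) and \eqref{eq:growth}.

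Fix a trapping partition $\cC$, and let $r$ and $A$ be those of $Q_\cC$. By Lemma~\ref{lem:res}, there is $\mu>0$ with $A(u)\ge\mu\|u\|^2$ for all $u\perp K_\cC$. Choose $\eta>0$ with $\sqrt2\,(e^{2\eta}-1)\le\mu/2$. The \emph{update} of a sublayer is the sum of its units. Call a tied model $\bt$ \emph{quiet} if:
\begin{itemize}[nosep]
\item it computes $Q_\cC$ and its embeddings are constant on classes;
\item on every context, all pre-activations of neurons are nonzero;
\item on every context, the norms of the derivatives of the updates, taken at the model's hidden states, sum to at most $\eta$.
\end{itemize}
We allow models with no units, for which the last two conditions are empty.

\begin{lemma}[Quiet models are persistent minima]\label{lem:quiet}
If $\bt$ is quiet, there is $\delta>0$ such that \eqref{eq:growth} holds around all of its paddings.
\end{lemma}
\begin{proof}
Identify $\bt$ with a padding, and let $\|\bt'-\bt\|\le\delta\le1$. All implicit constants below are independent of the padding. Write $\bm E'=\bar{\bm E}+\bm\Delta$, where the columns of $\bar{\bm E}$ lie in $K_\cC$ and those of $\bm\Delta$ are orthogonal to it. Let $\bar\bt$ be $\bt'$ with $\bm E'$ replaced by $\bar{\bm E}$. The columns of $\bm E$ lie in $K_\cC$, so $\|\bar\bt-\bt\|\le\delta$.

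Fix a context. By Lemma~\ref{lem:lip}(d), before each sublayer the states of $\bt'$ and $\bar\bt$ lie in a ball of radius $O(\delta)$ around the state of $\bt$. The models $\bt'$ and $\bar\bt$ have the same updates. We bound the sum of the Lipschitz constants of these updates on those balls. For small $\delta$ the original neurons keep their signs, so the finitely many original units contribute $\eta+O(\delta)$ by Lemma~\ref{lem:lip}(c). The added units have total squared norm at most $\delta^2$, so they contribute $O(\delta^2)$ by Lemma~\ref{lem:lip}(a). Choose $\delta$ so that the sum is at most $2\eta$ on every context.

At position $i$, the inputs of the two models differ by the row $\bm\Delta_{x_i}$, whose norm is at most $\|\bm\Delta\|$. Induction over the sublayers gives
\[
\bm z'_n=\bar{\bm z}_n+\bm\Delta_{x_n}+\bm\zeta,\qquad\|\bm\zeta\|\le(e^{2\eta}-1)\|\bm\Delta\| .
\]
Consequently
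\[
f_{\bt'}=\bar{\bm E}\bm z'_n+(\bm b'+\bm\Delta\bar{\bm z}_n)+\bm\Delta\bm\Delta_{x_n}+\bm\Delta\bm\zeta .
\]
The first term lies in $K_\cC$, and the second is a function of $c(X)$. By \eqref{eq:orth}, neither contributes to $\Ex\ip r{f_{\bt'}}$. The third contributes the sum of $A(u)$ over the columns $u$ of $\bm\Delta$, which is at least $\mu\|\bm\Delta\|^2$. The fourth contributes at least $-\sqrt2(e^{2\eta}-1)\|\bm\Delta\|^2$. Thus $\Ex\ip r{f_{\bt'}}\ge\frac\mu2\|\bm\Delta\|^2$. Also $\Ex\ip r{f_{\bt}}=0$, because $f_{\bt}$ is a function of $c(X)$. Lemma~\ref{lem:loss} now gives \eqref{eq:growth}.
\end{proof}

\begin{lemma}[Construction]\label{lem:build}
There is a quiet single-layer, single-head model. If $\cC$ has $k$ classes and $Q_\cC$ depends only on $c(x_n)$, there is one with $k+1$ channels, at most $2k$ neurons and no head.
\end{lemma}
\begin{proof}
Number the classes $1,\dots,k$ and take $d=k+2$. Let $\bm e_j$ be the $c(j)$-th basis vector, $\bm p_i=(0,\dots,0,\Lambda,i)$ and $b_j=\log\nu_j$. The constants $\Lambda>0$ and $\gamma\in(0,1/k)$ are fixed below.

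The query of the head reads channel $k+1$ with weight $1/\Lambda$. Its key reads channel $k+2$ with weight $\log(k+1)$. Its value reads the class number $\sum_{C\le k}C\,h_C$, and its output writes this to channel $k+2$ with weight $\gamma$. After attention, that channel holds
\[
y(X)=n+\gamma\,\frac{\sum_{i\le n}(k+1)^i\,c(x_i)}{\sum_{i\le n}(k+1)^i}\in(n,n+1).
\]
By uniqueness of expansions in base $k+1$, the number $y(X)$ determines $c(X)$.

Define $T(X)\in\R^k$ by $T_C(X)=\log\Pb(c(Y)=C\mid c(X))-\bm 1\{c(x_n)=C\}$. Choose a continuous piecewise linear $F:\R\to\R^k$ that vanishes on $(-\infty,0]$ and equals $T(X)$ on a neighborhood of each $y(X)$. Write it as a finite sum $F(y)=\sum_l\bm a_l\,\relu(y-y_l)$, where no breakpoint $y_l$ equals any $y(X)$. Give neuron $l$ the pre-activation $h_{k+2}-y_lh_{k+1}/\Lambda$ and the output vector $\bm a_l$ in the first $k$ channels. The $j$-th logit is then $\log Q_\cC(j\mid X)$.

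Near the state reached on $X$, the FF update at position $n$ is
\[
\frac{h_{k+1}}{\Lambda}\,F\Big(\frac{\Lambda h_{k+2}}{h_{k+1}}\Big)=\frac{h_{k+1}}{\Lambda}\,T(X).
\]
Prefixes of contexts are contexts, so the same holds at earlier positions. The derivative of this update has norm at most $\max_X\|T(X)\|/\Lambda$, whatever $\gamma$ and $F$ are. Choose $\Lambda$ to make this at most $\eta/2$. The derivative of the head is proportional to $\gamma$, so next choose $\gamma$ to make it at most $\eta/2$. Choose $F$ last. The model is quiet.

If $Q_\cC$ depends only on $c(x_n)$, drop the head and channel $k+2$. Let the neurons read the class number $\sum_CC\,h_C$ in place of $h_{k+2}$. Then $F$ needs $k$ ramps, hence at most $2k$ neurons, and the same derivative bound applies.
\end{proof}

Lemmas~\ref{lem:quiet} and~\ref{lem:build} complete the proof of Thm.~\ref{thm:main}.

\section{Proofs of the corollaries}\label{app:cor}

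\begin{proof}[Proof of Cor.~\ref{cor:markov}]
Write $K=K_\cC$. At $n=1$, (T1) says that $\sum_{j\in C}P_{ij}$ depends only on $c(i)$, that is, $\bm PK\subseteq K$. By the Markov property, this implies (T1) for all $n$.

Condition (T2) says that $Y$ and $c(X)$ are independent given $c(Y)$, with $\nu_j=\pi_j/\pi(c(j))$. Equivalently, the law of $c(X)$ given $Y=j$ depends only on $c(j)$. Let $\bm D_C$ denote multiplication by the indicator of $C$. For each fixed $n$,
\[
\Pb\big(c(x_1^n)=(C_1,\dots,C_n)\mid x_{n+1}=j\big)=(\bm P^*\bm D_{C_n}\cdots\bm P^*\bm D_{C_1}\bm 1)_j .
\]
The case $n=1$ shows that (T2) implies $\bm P^*K\subseteq K$. Each $\bm D_C$ preserves $K$, so the converse holds too.

The centered vectors form the orthogonal complement of $K$ in $L^2(\pi)$. Moreover, $\Ex[u(x_n)u(x_{n+1})]$ is the quadratic form of the self-adjoint operator $(\bm P+\bm P^*)/2$. This operator preserves $K$ and hence its complement. It is negative definite on the complement exactly when $K$ contains all eigenvectors with nonnegative eigenvalue.

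Finally, $\R^S$ satisfies the criterion, and the criterion is preserved under intersections. An intersection of spaces $K_\cC$ is again of this form, so there is a smallest one.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:sym}]
Here $\bm P=\bm P^*=\lambda\bm I+(1-\lambda)\bm 1\bm 1^\top/S$, with $\lambda=1-pS/(S-1)$. Every $K_\cC$ is invariant. If $\lambda\ge0$, Cor.~\ref{cor:markov} forces $K_\cC=\R^S$. If $\lambda<0$, it only requires $\bm 1\in K_\cC$, which always holds. The count follows from Thm.~\ref{thm:main}. The size bound follows from Lemma~\ref{lem:build} with $k\le S-1$, after padding.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:generic}]
Suppose that $\cC$ is neither the one-class partition nor the partition into singletons. Then it has a class $C\ne[S]$ containing distinct tokens $i$ and $i'$. Condition (T1) requires
\[
\Pb(x_2\in C\mid x_1=i)=\Pb(x_2\in C\mid x_1=i').
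\]
On positive $k$-th order kernels, the difference of the two sides is a rational function of the kernel. It is nonzero at a suitable first-order kernel, so it vanishes only on a null set. There are finitely many partitions, and for $S=2$ there is none of this type. For the one-class partition, stationarity gives (T1) and (T2) with $\nu=\pi$. Its class model is the unigram, and (T3) is the stated covariance condition.
\end{proof}

\section{Proof of Thm.~\ref{thm:flow}}\label{app:flow}

\subsection{Local attraction}
The loss is locally Lipschitz and definable in the real exponential field, which is o-minimal \cite{Wil}. We use two published facts about such functions.
\begin{itemize}
\item Along a gradient flow, for almost every time, $\|\dot\bt\|=\mathrm{dist}(0,\partial L(\bt))$ and $\frac{d}{dt}L=-\|\dot\bt\|^2$ \cite{DDKL}.
\item For each $\bt_\star$ there are a neighborhood, a number $a>0$ and a continuous function $\psi$ on $[0,a)$ with the following properties. We have $\psi(0)=0$, and $\psi$ is $C^1$ with $\psi'>0$ on $(0,a)$. At points of the neighborhood with $0<L-L(\bt_\star)<a$, we have $\psi'(L-L(\bt_\star))\,\mathrm{dist}(0,\partial L)\ge1$ \cite{BDLS}.
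\end{itemize}
We apply the standard length argument, as in \cite{AK}. Let $\bt_\star$ satisfy \eqref{eq:growth}. Near $\bt_\star$, while $L>L(\bt_\star)$, the two facts give $\|\dot\bt\|\le-\frac d{dt}\psi(L-L(\bt_\star))$. If the loss reaches $L(\bt_\star)$, it cannot decrease further and the flow stops. So a flow started close enough to $\bt_\star$ has length at most $\psi(L(\bt(0))-L(\bt_\star))$, stays near $\bt_\star$, and converges. If its limiting loss exceeded $L(\bt_\star)$, the second fact would bound its speed from below, contradicting finite length. Hence both nonnegative terms in \eqref{eq:growth} vanish at the limit. This proves (i).

\subsection{Small initialization}
We compare the flow with an orbit leaving the origin along its unstable directions, a method used for matrix factorization in \cite{LLL}. Since $\kappa\ne1$, we have $u\perp\bm 1$. By Cor.~\ref{cor:markov}, the level sets of $u$ form a trapping partition. Its class model is $Q_\cC(j\mid X)=(1+\kappa u(x_n)u_j)/S$.

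\emph{Linearization.} Let $L_0(\bt)$ be the loss with $\bm W$ replaced by zero. It is smooth, and its logits are $f_0=\bm E(\bm e_{x_n}+\bm p_n)+\bm b$. The true logits are $f_0+\bm E\Phi$. By Lemma~\ref{lem:lip}(e) and the chain rule, on a bounded set the gradient of $L-L_0$ is $O(\|\bm W\|^2+\|\bm E\|\|\bm W\|)$ almost everywhere. So its Clarke subgradients are $O(\|\bt\|\|\bm W\|)$. Put $\bm M=-\nabla^2L_0(0)$. For bounded $\bt$ and $\bm\gamma$, where $\bm\gamma$ has $\bm W=0$, every $\bm V\in-\partial L(\bt)$ therefore satisfies
\begin{equation}\label{eq:lin}
\|\bm V+\nabla L_0(\bm\gamma)-\bm M(\bt-\bm\gamma)\|\lesssim(\|\bt\|+\|\bm\gamma\|)\,\|\bt-\bm\gamma\| .
\end{equation}
At the origin $\Ex[r\mid n]=0$. Lemma~\ref{lem:loss} then shows that $\bm M$ is block diagonal. It is zero on the positions and on $\bm W$, negative semidefinite on $\bm b$, and acts on embeddings by
\[
\bm E\mapsto\tfrac1S\big(\bm P+\bm P^\top-\tfrac2S\bm 1\bm 1^\top\big)\bm E .
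\]
Let $\cU$ be the subspace on which $\bm E=u\bm w^\top$ for some $\bm w\in\R^d$ and all other parameters vanish. Then $\bm M$ equals $\lambda=2\kappa/S$ on $\cU$ and is negative semidefinite on $\cU^\perp$.

\emph{The reference orbit.} On $\cU$ the predictor is $(1+u(x_n)u_j\tanh\|\bm w\|^2)/S$. Again $\Ex[r\mid n]=0$, so the gradients in $\bm p_n$ and $\bm b$ vanish. The gradient in $\bm E$ is $\frac2S(\tanh\|\bm w\|^2-\kappa)\bm E$. The flow of $L_0$ thus preserves $\cU$, where it reads
\[
\dot{\bm w}=\tfrac2S\big(\kappa-\tanh\|\bm w\|^2\big)\bm w .
\]
Almost every $\bm\xi$ has a nonzero projection on $\cU$. Let $\bm\gamma(t)$ be the orbit started at the projection of $\varepsilon\bm\xi$. It satisfies $\|\bm\gamma(t)\|\le\varepsilon\|\bm\xi\|e^{\lambda t}$. It converges to a point $\bt_\star$, independent of $\varepsilon$, with $\tanh\|\bm w\|^2=\kappa$. This point computes $Q_\cC$ and is a padding of a quiet model with no units. By Lemma~\ref{lem:quiet}, part (i) applies on a ball around $\bt_\star$.

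Let $T$ be the time at which $\bm\gamma$ reaches the concentric ball of half the radius. Separating variables in the equation for $\|\bm w\|$ gives $T=\lambda^{-1}\log(1/\varepsilon)+O(1)$. In particular, $\varepsilon e^{\lambda T}=O(1)$.

\emph{Comparison.} Put $D(t)=\|\bt(t)-\bm\gamma(t)\|$ and $I(t)=\int_0^tD$. The initial difference lies in $\cU^\perp$. As long as $t\le T$ and $D(t)\le(\|\bm\xi\|+1)\varepsilon e^{\lambda t}$, Duhamel's formula and \eqref{eq:lin} give
\[
D(t)\le\varepsilon\|\bm\xi\|+B\int_0^te^{\lambda(t-s)}\,\varepsilon e^{\lambda s}D(s)\,ds=\varepsilon\|\bm\xi\|+B\varepsilon e^{\lambda t}I(t),
\]
with $B$ independent of $\varepsilon$. Since $I'=D$, Gr\"onwall's inequality gives
\[
I(t)\le\varepsilon\|\bm\xi\|\,T\exp\big(B\varepsilon e^{\lambda T}/\lambda\big)=O(\varepsilon T)=o(1).
\]
For small $\varepsilon$ the assumed bound on $D$ is therefore strict, so it persists up to time $T$. Hence $D(T)=O(\varepsilon T)\to0$. The flow enters the ball on which part (i) applies, which proves (ii). \qed

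\end{document}
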